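\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\shc}{shc}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Rate-Recovery Functions of Gauss--Markov Sources with a Positive Recovery Window: Unrestricted Bursts at Moderate Windows and Isolated Erasures at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-delay transmission of a spatially i.i.d.\ Gauss--Markov source over a burst erasure channel is studied when the decoder is allowed $W\ge1$ frames to recover after a burst. The source has unit variance and correlation coefficient $\rho$, and the mean square distortion is $D$. The minimum rate is the rate-recovery function of Etezadi, Khisti and Trott.

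For bursts of unrestricted length we prove a lower bound, given by an explicit one-parameter minimum. It equals the rate-recovery function at every distortion whenever $W=1$ or $\rho^W\ge1/4$. For all other parameters it is within $0.047$ bit, and it shows that the excess over the predictive coding rate is asymptotic to $\frac12(1-\rho^2)(1-D)\rho^{2W+2}$ nats as $W\to\infty$. For an isolated erasure we determine the rate-recovery function in the high resolution limit, for all $W$ and $\rho$. For every fixed maximum burst length, $\rho$ and $D$, the excess rate is of exact order $\rho^{2W}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{predictive} video decoder that loses packets, or joins a stream late, lacks the reference used by the encoder. Standard codecs bound the time to recovery by inserting an intra-coded frame once every $W+1$ frames, at a cost in rate proportional to $1/(W+1)$. It is natural to ask what a recovery time of $W$ frames must cost.

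Etezadi, Khisti and Trott \cite{EKT} made this question precise through the rate-recovery function $R(B,W,D)$. It is the least rate at which a zero-delay system meets distortion $D$ at all times except during a burst of at most $B$ erasures and the $W$ frames that follow. For Gauss--Markov sources they gave bounds for $W=0$ and left $W>0$ open. The tradeoff between rate and error propagation is the dependence on $W$, so it is the open case that addresses their motivating question. Upper and lower bounds for that case were obtained in \cite{EKC}. To our knowledge, no exact value has been known for $W\ge1$ at any distortion $0<D<1$.

Our main result concerns bursts of unrestricted length. The decoder must then be able to reconstruct a frame from the last $W+1$ packets, which is the service that intra-coded frames provide. We find the exact rate, at every distortion, when $W=1$ or $\rho^W\ge1/4$. This covers $W\le13$ for $\rho=0.9$ and $W\le137$ for $\rho=0.99$. The optimal system combines prediction with binning, as proposed in \cite{EKC}. Its codewords are not white: their correlation at lag $k\in[1,W]$ is proportional to $(\rho^{-k}-\rho^k)/k$. For longer windows the same formula gives the exact leading term of the excess rate.

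The main work is the converse, which must cover nonlinear and time-varying encoders. We view the oldest and newest packets of each window as two descriptions of the current frame, given the packets between them. This yields $W$ inequalities of Ozarow's type \cite{Ozarow}, each with its own auxiliary noise level. Every window length then enters through at most four entropies. We show that the optimality conditions of the Gaussian scheme force the noise levels to interlace, so that these four entropies form a second difference. Costa's entropy power inequality \cite{Costa} determines its sign.

We also treat the other extreme of one isolated erasure, for all $W$ and $\rho$ but only at high resolution. For intermediate burst lengths we obtain the order of the excess rate, but not its exact value.

Section~\ref{sec:related} reviews related work, Section~\ref{sec:problem} states the problem and Section~\ref{sec:results} the results. The proofs occupy Sections~\ref{sec:long}--\ref{sec:order} and two appendices. Section~\ref{sec:conc} concludes.

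{\bf Notations}: Logarithms are natural and rates are in nats unless stated otherwise. Bold letters are vectors of length $n$. We write $u_{\cS}=(u_t)_{t\in\cS}$, and $K_{\cT}$ for the principal submatrix of $K$ on the index set $\cT$. Matrix indices start at $0$. Throughout,
\[
m=W+1,\qquad \sigma^2=1-\rho^2,\qquad \eps=\log(1/\rho),\qquad \shc x=\frac{\sinh x}{x},\quad \shc 0=1 .
\]

\section{Related Works}\label{sec:related}

Sequential coding of correlated frames was introduced in \cite{VB}. Without erasures, the steady-state rate for the Gauss--Markov source is the predictive coding rate \cite{MI,Khina}
\[
R_0(D)=\tfrac12\log\left(\rho^2+\sigma^2/D\right).
\]
Reference \cite{Song} considers decoders that have either all packets or only the current one. Reference \cite{HKW} optimizes a class of linear predictive schemes for random erasures at high rate.

The closest works are \cite{EKT} and \cite{EKC}. The latter introduces a hybrid of truncated prediction and binning, derives a lower bound from a network source coding problem, and identifies conditions under which the two are close at high resolution. Our coding schemes have this architecture. Our contributions are the optimal filters and the converses that match them. The converse for the first case of \eqref{eq:HR} below is the sum-rate argument of \cite{EKT,EKC}, and we claim no novelty for it.

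Bounding the dependence between two descriptions through a noisy copy of the source is due to Ozarow \cite{Ozarow}. Several noisy copies were used for many descriptions in \cite{Chen,TMD} and for sequential coding in \cite{Song}. Binning of symmetric multiple descriptions appears in \cite{PPR}. The commutator computation in Lemma~\ref{lem:opt} is a standard device for integrable kernels \cite{IIKS}. Appendix~\ref{app:bin} encodes by rejection sampling, in the spirit of \cite{HJMR}.

\section{Problem Statement}\label{sec:problem}

We use the model of \cite{EKT}, with $0<\rho<1$, $0<D<1$ and $W\ge1$. The frames are $\bs_t\in\mathbb R^n$, $-1\le t\le\cL$. Their $n$ coordinates are independent copies of the stationary process
\[
s_t=\rho s_{t-1}+n_t,\qquad s_t\sim\mathcal N(0,1),\quad n_t\sim\mathcal N(0,\sigma^2).
\]
The frame $\bs_{-1}$ is known to both terminals. At time $t\ge0$ the encoder sends a packet $f_t$, which is an arbitrary function of $\bs_{-1},\dots,\bs_t$ with at most $e^{nR}$ values.

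The channel erases the packets in an interval $[j,j+B'-1]$, where $j\ge0$ and $0\le B'\le B$ are unknown to the encoder. At each time $t\notin[j,j+B'+W-1]$ the decoder computes $\hat\bs_t$ from $\bs_{-1}$ and the packets received up to time $t$. A rate is feasible if some sequence of codes satisfies
\[
\limsup_{n\to\infty}\tfrac1nE\|\bs_t-\hat\bs_t\|^2\le D
\]
for every burst and every such $t$. The infimum of the feasible rates is nondecreasing in $\cL$, and its limit as $\cL\to\infty$ is $R(B,W,D)$. When the burst length is unrestricted we write $R(\infty,W,D)=\sup_BR(B,W,D)$.

\section{Main Results}\label{sec:results}

\subsection{Bursts of Unrestricted Length}

Call an $m\times m$ matrix \emph{admissible} if it is symmetric, Toeplitz and positive definite, with unit diagonal. For admissible $K$ and $\alpha=(1,\rho,\dots,\rho^W)^T$, define
\begin{equation}\label{eq:RK}
\cR(K)=\frac1{2m}\log\det K+\frac12\log\left[(K^{-1})_{00}+\frac{1-D}{D}\,\frac{(K^{-1}\alpha)_0^2}{\alpha^TK^{-1}\alpha}\right].
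\end{equation}
Let $K(r)$ have unit diagonal and entries $K(r)_{ij}=r\shc(\eps(i-j))$ for $i\ne j$. Put
\begin{equation}\label{eq:Rstar}
R^*(W,D)=\min\{\cR(K(r)):\ r\ge0,\ K(r)\text{ positive definite}\}.
\end{equation}

\begin{thm}[Unrestricted Bursts]\label{thm:main}
The minimum in \eqref{eq:Rstar} is attained, and the following hold.
\begin{enumerate}
\item For all $\rho$, $W$ and $D$ there is a constant $C$ such that $R(B,W,D)\ge R^*(W,D)-C/B$ for every $B\ge1$. In particular $R(\infty,W,D)\ge R^*(W,D)$.
\item If $W=1$ or $\rho^W\ge1/4$, then for every $D\in(0,1)$,
\[
R(\infty,W,D)=R^*(W,D).
\]
More generally, equality holds whenever a minimizer $K$ in \eqref{eq:Rstar} satisfies
\begin{equation}\label{eq:det}
\det K_{\cT}\ge(\det K)^{|\cT|/m}\quad\text{for all nonempty }\cT\subseteq\{0,\dots,W\}.
\end{equation}
\end{enumerate}
\end{thm}

From time $W$ on, the decoder that achieves part 2 uses only the last $W+1$ packets. It therefore recovers from any erasure pattern, and it also serves a receiver that joins the stream late. As an example, for $\rho=0.9$, $D=0.2$ and $W=1$ the optimal rate is about $0.494$. Alternating intra-coded and predicted frames, each at distortion $D$, requires about $0.544$.

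\begin{corol}\label{cor:all}
For all parameters, $R(\infty,W,D)-R^*(W,D)$ is at most $\frac12\log_2\frac{16}{15}<0.047$ bit. For fixed $\rho$ and $D$, as $W\to\infty$, this difference is $O(\rho^{2W}/W)$, and
\[
R(\infty,W,D)=R_0(D)+\left(\tfrac12+o(1)\right)(1-\rho^2)(1-D)\rho^{2W+2}.
\]
\end{corol}

\begin{remark}
Condition \eqref{eq:det} can fail. For $W=2$ and $D\to1$ the optimal $r$ tends to zero, and to second order in $r$ the condition reads $\cosh\eps\le2$. We do not determine the exact rate when \eqref{eq:det} fails.
\end{remark}

\subsection{Isolated Erasures}

For $0<\varphi<\pi/2$, define
\begin{equation}\label{eq:p}
p_0=1,\qquad p_k=\max\{0,\ \rho\,p_{k-1}\cos\varphi-\sin\varphi\}.
\end{equation}

\begin{thm}[Isolated Erasure]\label{thm:iso}
\begin{enumerate}
\item Let $0<\Delta\le\log(1/\rho)$ and $\cos\varphi=e^{-\Delta}$. Consider codes with distortion at most $D$ in the absence of erasures. At rate $\frac12\log(\sigma^2/D)+\Delta$, the distortion $k$ frames after an isolated erasure is at least $\sigma^2p_k^2$. At any rate above $R_0(D)+\Delta$, one sequence of codes makes it at most $D+\sigma^2p_k^2$ for all $k$ and all erasure times.
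\item Let $c=1/\sum_{k=1}^m\rho^{-2k}$. For all $W$ and $\rho$,
\begin{equation}\label{eq:HR}
\lim_{D\to0}\left[R(1,W,D)-\frac12\log\frac{\sigma^2}{D}\right]=
\begin{cases}\frac1{2m}\log(1+c),&c\ge\sigma,\\[2pt]-\log\cos\varphi_W,&c\le\sigma,\end{cases}
\end{equation}
where $\varphi_W$ is the unique root in $(0,\pi/2)$ of $\ \sin\varphi\sum_{k=1}^m(\rho\cos\varphi)^{-k}=1$.
\end{enumerate}
\end{thm}

The two bounds in part 1 meet as $D\to0$. Thus, at high resolution and for an excess rate up to $\log(1/\rho)$, a single code minimizes the distortion at every step of the recovery.

\subsection{Bursts of Any Maximum Length}

\begin{thm}[Order of the Excess Rate]\label{thm:order}
For all $1\le B\le\infty$ and all $\rho$, $W$ and $D$,
\[
\tfrac18\sigma^4(1-\rho)D(1-D)\,\rho^{2W+2}\ \le\ R(B,W,D)-R_0(D)\ \le\ \frac12\log\frac1{1-\rho^{2W+2}} .
\]
\end{thm}

\section{Unrestricted Bursts: Proof of Theorem~\ref{thm:main}}\label{sec:long}

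We first minimize $\cR$ over all admissible matrices. The minimizer supplies both the test channel of the coding scheme and the noise levels of the converse.

\subsection{The Optimal Codeword Covariance}

Let $K$ be admissible and let $K_k$ be its leading $k\times k$ block. With $\alpha$ truncated to fit, put $Q_0=0$ and $Q_k=\alpha^TK_k^{-1}\alpha$. Writing $\Theta=K_{k+1}^{-1}$, put
\[
x_k=\frac{(\Theta\alpha)_0}{\sqrt{\Theta_{00}}},\qquad y_k=\frac{(\Theta\alpha)_k}{\sqrt{\Theta_{00}}},\qquad b_k=\frac{y_k}{x_k},\qquad \kappa_k=-\frac{\Theta_{k0}}{\Theta_{00}}\quad(k\ge1).
\]
We use the Levinson--Szeg\H{o} recursion \cite[Ch.~1]{Simon}. The map from $K$ to its partial correlations $(\kappa_1,\dots,\kappa_W)$ is a bijection onto $(-1,1)^W$. Moreover $\Theta_{00}=\Theta_{kk}=\prod_{i\le k}(1-\kappa_i^2)^{-1}$, $x_0=y_0=1$, and
\begin{equation}\label{eq:lev}
x_k=\frac{x_{k-1}-\kappa_k\rho y_{k-1}}{\sqrt{1-\kappa_k^2}},\qquad
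y_k=\frac{\rho y_{k-1}-\kappa_kx_{k-1}}{\sqrt{1-\kappa_k^2}},\qquad
b_k=\frac{\rho b_{k-1}-\kappa_k}{1-\rho b_{k-1}\kappa_k}.
\end{equation}
In particular $x_k>0$, and $|b_k|<1$ for $k\ge1$. Schur complements in the last and the first index give
\begin{equation}\label{eq:Q}
Q_{k+1}=Q_k+y_k^2=\rho^2Q_k+x_k^2,\quad\text{so that}\quad
x_k^2-y_k^2=\sigma^2Q_k,\quad x_k^2-\rho^2y_k^2=\sigma^2Q_{k+1}.
\end{equation}
With $\Gamma=\sigma^2(1-D)/D$, definition \eqref{eq:RK} becomes
\begin{equation}\label{eq:Rk}
\cR(K)=\frac1{2m}\sum_{k=1}^Wk\log\frac1{1-\kappa_k^2}+\frac12\log\left(1+\frac{\Gamma}{1-\rho^2b_W^2}\right).
\end{equation}
Note that $R_0(D)=\frac12\log(1+\Gamma)\le\cR(K)$. We extend the recursion by one step, setting
\begin{equation}\label{eq:km}
\kappa_m=\rho b_W\,\frac{\Gamma}{\Gamma+1-\rho^2b_W^2}
\end{equation}
and defining $b_m$ by \eqref{eq:lev}.

\begin{lemma}\label{lem:opt}
The function $\cR$ attains its minimum over all admissible matrices. Every minimizer equals $K(r)$ for some $0<r<1$ and satisfies
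\begin{equation}\label{eq:kkt}
k\kappa_k=\kappa_1\rho^{1-k}Q_k,\qquad \kappa_k>0,\qquad b_k>0\qquad(1\le k\le m).
\end{equation}
In particular, these are exactly the minimizers in \eqref{eq:Rstar}.
\end{lemma}

\begin{proof}
The minimum is attained because \eqref{eq:Rk} diverges at the boundary of $(-1,1)^W$. Use the free variables $\beta_k=\artanh b_k$, $1\le k\le W$, and let $\chi_k=\artanh(\rho b_{k-1})$. Then $\kappa_k=\tanh(\chi_k-\beta_k)$ and
\[
m\cR=\sum_{k=1}^Wk\log\cosh(\chi_k-\beta_k)+\frac m2\log(1+\Gamma\cosh^2\chi_m).
\]
The derivative of the last term in $\chi_m$ is $m\kappa_m$. By \eqref{eq:Q},
\[
\frac{d\chi_{k+1}}{d\beta_k}=\rho\,\frac{1-b_k^2}{1-\rho^2b_k^2}=\rho\,\frac{Q_k}{Q_{k+1}} .
\]
At a minimizer, therefore, $k\kappa_k=(k+1)\kappa_{k+1}\rho Q_k/Q_{k+1}$ for $1\le k\le W$. This is the identity in \eqref{eq:kkt}.

The numbers $\kappa_1,\dots,\kappa_m$ thus have a common sign. If they were nonpositive, \eqref{eq:lev} would give $b_W>0$ and hence $\kappa_m>0$, a contradiction. So they are positive. Then \eqref{eq:km} gives $0<\kappa_m<\rho b_W$, whence $b_m>0$. Running \eqref{eq:lev} backwards shows that all $b_k$ are positive.

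Put $r=\kappa_1/\shc\eps\in(0,1)$. We show by induction that $K$ and $K(r)$ agree at each lag. Suppose that they agree at lags below $k\le W$ and differ by $d$ at lag $k$. Let $N=\mathrm{diag}(0,1,\dots,k)$, let $\tilde\alpha_i=\rho^{-i}$, and let $\mathsf e_i$ be the unit vectors. Then
\[
NK_{k+1}-K_{k+1}N=\frac r{2\eps}(\tilde\alpha\alpha^T-\alpha\tilde\alpha^T)+kd\,(\mathsf e_k\mathsf e_0^T-\mathsf e_0\mathsf e_k^T).
\]
Multiply by $\Theta=K_{k+1}^{-1}$ on both sides, take the $(k,0)$ entry and divide by $\Theta_{00}$. The vector $\tilde\alpha$ is $\rho^{-k}$ times the reversal of $\alpha$, and $\Theta$ commutes with reversal. We obtain
\[
k\kappa_k=\frac r{2\eps}\rho^{-k}(x_k^2-y_k^2)+kd\,\Theta_{00}(1-\kappa_k^2).
\]
By \eqref{eq:Q} and $\sigma^2=2\rho\sinh\eps$, the first term on the right is $\kappa_1\rho^{1-k}Q_k$. Hence $d=0$.
\end{proof}

\subsection{Lower Bound}

For $0\le\lambda\le1$, define the noisy frame
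\[
\by_{t,\lambda}=\sqrt\lambda\,\bs_t+\sqrt{1-\lambda}\,\bz,
\]
where $\bz$ is standard Gaussian and independent of the source. For $0\le q<1$, let
\[
G_q(\lambda)=-\tfrac12\log(1-\lambda q),\qquad \xi_q(\lambda)=\frac{\lambda}{1-\lambda q}.
\]
Thus $G_q(\lambda)$ is the information per sample about $\by_{t,\lambda}$ in a Gaussian description of $\bs_t$ with distortion $1-q$.

\begin{lemma}\label{lem:convex}
Let $V$ be a function of the source with $I(\bs_t;V)<\infty$. For every $q\in[0,1)$, the function $F(\lambda)=\frac1nI(\by_{t,\lambda};V)-G_q(\lambda)$ on $[0,1]$ vanishes at $0$ and is convex as a function of $\xi_q(\lambda)$.
\end{lemma}

\begin{proof}
Costa's theorem \cite{Costa} states that $\exp(\frac2nh(\mathbf x+\sqrt\tau\,\bz))$ is concave in $\tau\ge0$, for any random vector $\mathbf x$ with a density and finite second moment that is independent of $\bz$. Hence
$N_v(\tau)=(2\pi e)^{-1}\exp(\frac2nh(\bs_t+\sqrt\tau\,\bz\,|\,V=v))$
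is concave for almost every $v$. Substituting $\tau=1/\lambda-1$ and $\xi=\xi_q(\lambda)=1/(\tau+1-q)$ gives
\[
F=-\tfrac12E\log\big[\xi\,N_V(1/\xi-1+q)\big].
\]
The bracket is the perspective of a concave function, so it is concave in $\xi$. Its negative logarithm is therefore convex. Continuity at $\lambda=0$ follows from $0\le\frac1nI(\by_{t,\lambda};V)\le-\frac12\log(1-\lambda)$.
\end{proof}

Given numbers $\lambda_1,\dots,\lambda_m$, define the linear functionals
\begin{align*}
\cA_kF&=kF(\lambda_k)+kF(\rho^2\lambda_k)-(k-1)F(\lambda_{k-1})-(k+1)F(\rho^2\lambda_{k+1}),\qquad1\le k\le W,\\
\cA_mF&=mF(1)-WF(\lambda_W).
\end{align*}
The term with $\lambda_0$ is absent.

\begin{lemma}\label{lem:mult}
There exist $0<q_1<\dots<q_m=1-D$ and positive $\lambda_1,\dots,\lambda_m$, with $\lambda_m=1$, such that
\begin{enumerate}
\item[(i)] $\cA_k\xi_{q_k}=0$ for $1\le k\le W$;
\item[(ii)] $\rho^2\lambda_{k+1}\le\lambda_k\le\lambda_{k+1}$ for $1\le k\le W$;
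\item[(iii)] $\sum_{k=1}^m\cA_kG_{q_k}=mR^*(W,D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a minimizer from Lemma~\ref{lem:opt} and put
\[
\zeta=\frac{1-D}{Q_m},\qquad q_k=\zeta Q_k,\qquad \theta_k=\rho^2Q_{k-1}+\frac{\rho x_{k-1}y_{k-1}}{\kappa_k},\qquad\lambda_k=\frac1{\zeta\theta_k}.
\]
By \eqref{eq:Q} and \eqref{eq:km}, $\theta_m=\rho^2Q_W+x_W^2+\sigma^2Q_m/\Gamma=Q_m/(1-D)$. So $\lambda_m=1$.

Fix $k\le W$ and abbreviate $X=x_{k-1}$, $Y=\rho y_{k-1}$ and $\kappa=\kappa_k$. From \eqref{eq:lev} and \eqref{eq:Q},
\begin{align*}
d_1&:=\theta_k-\rho^2Q_{k-1}=XY/\kappa,&
d_2&:=\theta_k-\rho^2Q_k=Y(X-\kappa Y)/\kappa,\\
d_3&:=\theta_k-Q_k=X(Y-\kappa X)/\kappa,&
d_4&:=\theta_k-Q_{k+1}=\frac{(X-\kappa Y)(Y-\kappa X)}{\kappa(1-\kappa^2)}=\frac{x_ky_k}{\kappa}.
\end{align*}
All four are positive by \eqref{eq:kkt}. Direct expansion gives
\begin{equation}\label{eq:d}
d_2d_3=(1-\kappa^2)d_1d_4,\qquad d_2+d_3=(1-\kappa^2)(d_1+d_4).
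\end{equation}

(i) Write $\xi=\xi_{q_k}$. We have $\zeta\xi(\lambda_k)=1/d_3$ and $\zeta\xi(\rho^2\lambda_k)=\rho^2/d_2$. Use the definition of $\theta_{k+1}$, the formula for $d_4$ at index $k-1$, and then \eqref{eq:kkt}, to get
\begin{align*}
(k+1)\zeta\xi(\rho^2\lambda_{k+1})&=\frac{\rho(k+1)\kappa_{k+1}}{x_ky_k}=\frac k{Q_k}\,\frac{Q_{k+1}}{d_4},\\
(k-1)\zeta\xi(\lambda_{k-1})&=\frac{(k-1)\kappa_{k-1}}{x_{k-1}y_{k-1}}=\frac k{Q_k}\,\frac{\rho^2Q_{k-1}}{d_1}.
\end{align*}
For $k=1$ the second line is read as zero. Since $Q/(\theta-Q)=\theta/(\theta-Q)-1$, it follows that
\[
\frac{\zeta Q_k}{k}\,\cA_k\xi=\theta_k\left(\frac1{d_2}+\frac1{d_3}-\frac1{d_1}-\frac1{d_4}\right).
\]
This is zero by \eqref{eq:d}.

(ii) The values of $\xi$ just computed are positive. So their arguments lie in $(0,1/q_k)$, where $\xi$ is increasing. Suppose that $k=1$ or that $\rho^2\lambda_k\le\lambda_{k-1}\le\lambda_k$. Put $L=\xi(\rho^2\lambda_k)$ and $U=\xi(\lambda_k)$. By (i),
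\[
kL+U\le(k+1)\,\xi(\rho^2\lambda_{k+1})\le kU+L .
\]
Thus $\rho^2\lambda_k\le\rho^2\lambda_{k+1}\le\lambda_k$, and (ii) follows by induction.

(iii) Collecting the terms that contain each $\lambda_k$ gives
\[
\sum_{k=1}^m\cA_kG_{q_k}=\frac m2\log\frac{1-\rho^2q_W}{D}+\sum_{k=1}^W\frac k2\log\frac{d_1d_4}{d_2d_3},
\]
with the $d_i$ evaluated at index $k$. By \eqref{eq:d} and $1-\rho^2q_W=D+\zeta x_W^2$, this is $m$ times \eqref{eq:Rk}.
\end{proof}

We now prove part 1 of Theorem~\ref{thm:main}. Take feasible codes with horizon $\cL\ge B+W$ and rate $R$. We may assume $R\le R^*$. Let
\[
V_{k,t}=(\bs_{-1},f_{t-k+1},\dots,f_t),\qquad \Xi_{k,t}(\lambda)=\tfrac1nI(\by_{t,\lambda};V_{k,t}).
\]
Since $I(\bs_t;V_{k,t})\le I(\bs_t;\bs_{t-1})+H(f_t)$, we have
\begin{equation}\label{eq:bdd}
0\le\Xi_{k,t}\le R+\log(1/\sigma).
\end{equation}

Fix $t\in[W,W+B]$. For $0\le k\le W$, put $h_k=\frac1nH(f_t|V_{k,t-1})$ and
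\begin{equation}\label{eq:J}
J_k(\lambda)=\tfrac1nI(\by_{t,\lambda};f_t|V_{k,t-1})=\Xi_{k+1,t}(\lambda)-\Xi_{k,t-1}(\rho^2\lambda).
\end{equation}
The last equality uses causality: $\by_{t,\lambda}$ is $\rho\sqrt\lambda\,\bs_{t-1}$ plus Gaussian noise independent of $(\bs_{t-1},V_{k,t-1})$. The difference
\[
h_k-J_k(\lambda)=\tfrac1nH(f_t|V_{k,t-1},\by_{t,\lambda})
\]
is nonnegative and nonincreasing in $k$. This monotonicity is Ozarow's inequality for $f_{t-k}$ and $f_t$, given the packets between them. Since each $h_k$ is at most $R$,
\begin{equation}\label{eq:chain}
mR\ge\sum_{k=0}^Wh_k=mh_W+\sum_{k=1}^Wk(h_{k-1}-h_k)\ge mJ_W(1)+\sum_{k=1}^Wk\big[J_{k-1}(\lambda_k)-J_k(\lambda_k)\big].
\end{equation}

Let $\Xi_k$ be the average of $\Xi_{k,t}$ over $t\in[W,W+B]$. By \eqref{eq:bdd}, replacing $t$ by $t-1$ changes this average by $O(1/B)$. Also $\Xi_0=O(1/B)$, because $\Xi_{0,t}\le-\frac12\log(1-\rho^{2t+2})$ is summable. Insert \eqref{eq:J} in \eqref{eq:chain}, average over $t$, and collect the terms of each window length. With Lemma~\ref{lem:mult}(iii), this gives
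\begin{equation}\label{eq:sum}
mR\ge\sum_{k=1}^m\cA_k\Xi_k-O(1/B)=mR^*+\sum_{k=1}^m\cA_kF_k-O(1/B),\qquad F_k=\Xi_k-G_{q_k}.
\end{equation}
The implied constant depends only on $\rho$, $W$ and $D$. By Lemma~\ref{lem:convex}, $F_k$ is convex in $\xi_{q_k}$.

Let $k\le W$. The functional $\cA_k$ annihilates constants, and by Lemma~\ref{lem:mult}(i) it annihilates $\xi_{q_k}$. We may therefore subtract from $F_k$ its chord, in the variable $\xi_{q_k}$, between $\rho^2\lambda_k$ and $\lambda_k$. The remainder vanishes at these two points and is nonpositive between them. By Lemma~\ref{lem:mult}(ii), the points $\lambda_{k-1}$ and $\rho^2\lambda_{k+1}$, which carry the negative coefficients, lie between them. Hence $\cA_kF_k\ge0$.

For $k=m$, consider the burst $[0,t-m]$, whose length is $t-W\le B$. The decoder must reconstruct $\bs_t$ from $V_{m,t}$. The Gaussian rate-distortion bound then gives $F_m(1)\ge-o(1)$ as $n\to\infty$. By convexity and $F_m(0)=0$,
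\[
\cA_mF_m\ge\left(m-W\,\frac{\xi_{q_m}(\lambda_W)}{\xi_{q_m}(1)}\right)F_m(1)\ge-o(1).
\]
Letting $n\to\infty$ in \eqref{eq:sum} proves part 1.

\subsection{Coding Scheme}\label{sec:scheme}

The next lemma describes the quantize-and-bin architecture of \cite{EKT,EKC} in the form that we need. It is proved in Appendix~\ref{app:bin}.

\begin{lemma}\label{lem:bin}
Let the Gaussian vector $\omega$ be a linear function of $s_{-1}$ and of noise independent of the source. For $0\le t\le\cL$ let
\[
u_t=\ell_t(s_t,\omega,u_0,\dots,u_{t-1})+z_t,
\]
where $\ell_t$ is linear and the $z_t$ are i.i.d.\ $\mathcal N(0,\sigma_z^2)$, $\sigma_z^2>0$, independent of the source and $\omega$. For any $R>0$ there are rate-$R$ causal encoders, with one codeword $\bu_t$ for each time, that have the following properties as $n\to\infty$.

Let $v$ consist of entries of $\omega$ and of variables $u_t$ with $t\notin\cJ$. A receiver that knows the corresponding sequences and the packets $f_{\cJ}$ recovers $\bu_{\cJ}$ with probability tending to one, provided that
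\begin{equation}\label{eq:bin}
|\cS|R>h(u_{\cS}|u_{\cJ\setminus\cS},v)-|\cS|\,h(z_0)\quad\text{for all nonempty }\cS\subseteq\cJ .
\end{equation}
The sequences corresponding to $\omega$ are computable from $\bs_{-1}$. From the sequences it has recovered, a receiver attains the corresponding single-letter minimum mean square error.
\end{lemma}

Let $K$ be admissible and $\zeta=(1-D)/Q_m$. Consider the Gaussian law of $(s_t,u_t,\dots,u_{t-W})$ in which the $u$'s have covariance $K$ and $E[s_tu_{t-i}]=\sqrt\zeta\rho^i$. The error in estimating $s_t$ from the $u$'s is $1-\zeta Q_m=D>0$, so this law exists and is nondegenerate.

Generate $\omega=(u_{-1},\dots,u_{-W})$ from $s_{-1}$ according to this law. For $t\ge0$, generate $u_t$ from its conditional law given $(s_t,u_{t-1},\dots,u_{t-W})$. The prescribed law then holds at all times. Indeed, if $(s_{t-1},u_{t-1},\dots,u_{t-W})$ has its prescribed marginal, then so does $(s_t,u_{t-1},\dots,u_{t-W})$, because $K$ is Toeplitz and $s_t=\rho s_{t-1}+n_t$.

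The test channel noise satisfies $1/\sigma_z^2=[(K-\zeta\alpha\alpha^T)^{-1}]_{00}$. By the matrix inversion lemma this is the bracket in \eqref{eq:RK}. Therefore
\[
\cR(K)=\tfrac1mh(u_{t-W},\dots,u_t)-h(z_0).
\]

Whenever the decoder must reconstruct $\bs_t$, it has all packets with nonnegative index in $[t-W,t]$. The codewords with negative index belong to $\omega$. Under \eqref{eq:det}, the entropy of $u_{\cS}$ given the rest of the window is at most $\frac{|\cS|}mh(u_{t-W},\dots,u_t)$. So \eqref{eq:bin} holds for every $R>\cR(K)$. Without \eqref{eq:det}, that entropy is still at most $|\cS|h(u_t)$. We conclude that
\begin{equation}\label{eq:ach}
R(\infty,W,D)\le
\begin{cases}\cR(K)&\text{if $K$ satisfies \eqref{eq:det}},\\ \cR(K)-\frac1{2m}\log\det K&\text{for every admissible }K.\end{cases}
\end{equation}
For $W=1$, condition \eqref{eq:det} is just $\det K\le1$. The next lemma, proved in Appendix~\ref{app:det}, completes the proof of Theorem~\ref{thm:main}.

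\begin{lemma}\label{lem:det}
If $\rho^W\ge1/4$, every minimizer of $\cR$ satisfies \eqref{eq:det}.
\end{lemma}

\subsection{Proof of Corollary~\ref{cor:all}}

The identity matrix satisfies \eqref{eq:det} and has $b_W=\rho^W$. By \eqref{eq:Rk} and \eqref{eq:ach},
\begin{equation}\label{eq:white}
R_0(D)\le R^*(W,D)\le R(\infty,W,D)\le R_0(D)-\tfrac12\log(1-\rho^{2m}).
\end{equation}
This gives the first claim when $\rho^W<1/4$. Otherwise the difference is zero.

Now fix $\rho$ and $D$, and take a minimizer for each $W$. By \eqref{eq:lev},
\begin{equation}\label{eq:b}
b_k=\rho b_{k-1}-\kappa_k(1-\rho b_{k-1}b_k).
\end{equation}
Hence $0<b_k\le\rho^k$ and $1-\rho^{2k}\le Q_k/Q_{k+1}\le1$. By \eqref{eq:kkt}, for $0\le j\le W$,
\[
\frac{\kappa_{m-j}}{\kappa_m}=\frac m{m-j}\,\rho^j\,\frac{Q_{m-j}}{Q_m}\le(j+1)\rho^j ,
\]
and this ratio tends to $\rho^j$ for each fixed $j$. Iterating \eqref{eq:b} and using dominated convergence gives $\rho b_W=\rho^m-(\rho^2/\sigma^2+o(1))\kappa_m$. On the other hand, \eqref{eq:km} gives $\rho b_W=(1+1/\Gamma+o(1))\kappa_m$. Thus $\kappa_m\sim\rho^m/C_0$, where
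\[
C_0=\frac{\rho^2}{\sigma^2}+1+\frac1\Gamma=\frac1{\sigma^2(1-D)}.
\]
Expanding \eqref{eq:Rk} to second order yields $R^*-R_0\sim\frac12C_0\kappa_m^2\sim\rho^{2m}/(2C_0)$. Finally, by \eqref{eq:ach},
\[
R(\infty,W,D)-R^*\le-\frac1{2m}\sum_{j=1}^Wj\log(1-\kappa_{m-j}^2)=O(\rho^{2m}/m).
\]

\section{Isolated Erasures: Proof of Theorem~\ref{thm:iso}}\label{sec:iso}

The solution of \eqref{eq:p} is
\[
p_k=(\rho\cos\varphi)^k\max\Big\{0,\ 1-\sin\varphi\sum_{i=1}^k(\rho\cos\varphi)^{-i}\Big\}.
\]
So $p_m>0$ exactly when $\varphi<\varphi_W$. The left side of the equation for $\varphi_W$ increases from $0$ to $\infty$, and it equals $\sigma/c$ when $\cos\varphi=\rho$. Thus $c\le\sigma$ implies $\cos\varphi_W\ge\rho$, and the second case of \eqref{eq:HR} follows from part 1. It remains to prove part 1 and the first case. In this section time is counted from the erased packet, which has index $0$.

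\subsection{Lower Bound}

Write the rate as $\frac12\log(\sigma^2/D)+\Delta$. Let $V_k$ consist of all frames before time $0$ together with $f_1,\dots,f_k$. For $\tau>0$, define $P_k(\tau)$ by
\[
\tfrac2nh(\bs_k+\sigma\sqrt\tau\,\bz\,|\,V_k)=\log\big[2\pi e\sigma^2(P_k(\tau)+\tau)\big].
\]
Then $P_0\equiv1$, and $\sigma^2P_k(\tau)$ is at most the distortion at time $k$. By the conditional entropy power inequality \cite[Ch.~2]{EGK}, $P_k$ is nondecreasing in $\tau$.

Let $\by=\bs_k+\sigma\sqrt\tau\,\bz$, and let $\bs_{<k}$ denote all frames before time $k$. Then
\[
nR\ge I(\by;f_k|V_{k-1})+H(f_k|\by,\bs_{<k}).
\]
With $T\tau=(1+\tau)/\rho^2$, the first term equals $\frac n2\log\frac{\rho^2P_{k-1}(T\tau)+1+\tau}{P_k(\tau)+\tau}$. The erasure-free reconstruction of $\bs_k$ is a function of $(\bs_{<k},f_k)$. So the second term is at least
\[
I(\bs_k;f_k|\by,\bs_{<k})\ge\frac n2\log\frac{\sigma^2\tau}{(1+\tau)(D+o(1))}.
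\]
Replacing $P_k$ by its limit inferior as $n\to\infty$, we obtain
\begin{equation}\label{eq:rec}
1+\frac{P_k(\tau)}\tau\ge e^{-2\Delta}\left(1+\frac{P_{k-1}(T\tau)}{T\tau}\right).
\end{equation}

For part 1, let $\tau_k=p_k/\sin\varphi$. We claim that $P_k(\tau_k)\ge p_k^2$ as long as $p_k>0$. We have $1+\tau_k=\rho p_{k-1}\cot\varphi$. Hence $T\tau_k=\tau_{k-1}\cos\varphi/\rho\ge\tau_{k-1}$. By monotonicity and induction, $P_{k-1}(T\tau_k)\ge p_{k-1}^2$. Then \eqref{eq:rec} gives
\[
P_k(\tau_k)\ge\tau_k\big(\rho p_{k-1}\cos\varphi\sin\varphi-\sin^2\varphi\big)=p_k^2 .
\]

For the first case of \eqref{eq:HR}, iterate \eqref{eq:rec} to get
\[
1+\frac D{\sigma^2\tau}\ge e^{-2m\Delta}\left(1+\frac1{T^m\tau}\right).
\]
Take $\tau=\sqrt D\to0$ and note that $T^m0=1/c$.

\subsection{Coding Scheme}

We start from the predictive test channel. Let $\varsigma^2=\sigma^2(1-D)$. Let $\omega=\hat s_{-1}$ be $(1-D)s_{-1}$ plus independent Gaussian noise of variance $D(1-D)$, and put
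\[
e_t=\frac{\varsigma}{D+\varsigma^2}(s_t-\rho\hat s_{t-1})+z_t,\qquad\hat s_t=\rho\hat s_{t-1}+\varsigma e_t,\qquad\sigma_z^2=\frac D{D+\varsigma^2}=e^{-2R_0(D)}.
\]
By induction, the $e_t$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\omega$. The error $s_t-\hat s_t$ has variance $D$ and is independent of $\omega$ and $e_{\le t}$.

Given coefficients $a_0=1,a_1,a_2,\dots$, define $u_t$ by $\sum_ka_ku_{t-k}=e_t$, with $u_t=0$ before the transmission starts. This has the form required in Lemma~\ref{lem:bin}. The coefficient of $u_{t-k}$ in $\hat s_t$ is $\varsigma w_k$, where $w_0=1$ and $w_k=\rho w_{k-1}+a_k$.

Before the erasure, successive decoding succeeds at any rate above $R_0(D)$. From now on we condition on $\omega$ and the codewords before time $0$. Given $u_1,\dots,u_k$, the missing $u_0$ has variance $1/\Pi_k$, where $\Pi_k=\sum_{i=0}^ka_i^2$. Therefore
\begin{equation}\label{eq:var}
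\mathrm{Var}(u_k|u_1,\dots,u_{k-1})=\frac{\Pi_k}{\Pi_{k-1}},\qquad\mathrm{Var}(s_k|u_1,\dots,u_k)=D+\frac{\varsigma^2w_k^2}{\Pi_k}.
\end{equation}

For part 1, choose $w_k=p_k/\cos^k\varphi$. While $p_k>0$ we have $a_k=-\sin\varphi/\cos^k\varphi$ and $\Pi_k=\cos^{-2k}\varphi$. At the first zero of $p_k$ we have $|a_k|\le\sin\varphi/\cos^k\varphi$, and afterwards $a_k=0$. So $\Pi_k/\Pi_{k-1}\le e^{2\Delta}$ and $w_k^2/\Pi_k=p_k^2$ for all $k$. Successive decoding and \eqref{eq:var} prove part 1.

For $c\ge\sigma$, put $\Delta=\frac1{2m}\log(1+c)$. Choose $a_k=-c\rho^{-k}$ for $1\le k\le m$, and $a_k=0$ afterwards. Then $w_k=0$ for $k\ge m$, and
\[
\Pi_k=1+\frac{c^2}{\sigma^2}(\rho^{-2k}-1)\quad(0\le k\le m),\qquad\Pi_m=1+c .
\]
On $[0,m]$ this sequence is convex, and it is log-concave because $c\ge\sigma$. The decoder recovers $u_1,\dots,u_m$ jointly and the later codewords successively. We check \eqref{eq:bin} for $\cJ=[1,m]$ and $R>R_0(D)+\Delta$.

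Let $E_k=\frac12\log\Pi_k-k\Delta$, so that $E_0=E_m=0$. Log-concavity gives $E_k\ge0$. Convexity gives $\Pi_k-1\le kc/m$, and hence $2E_k\le\frac km(c-\log(1+c))\le c^2/2$.

For $1\le k<m$, condition on $u_1,\dots,u_{k-1}$. Up to known terms,
\[
u_k=e_k+|a_k|u_0,\qquad u_{k+1}=e_{k+1}+|a_1|u_k+|a_{k+1}|u_0 .
\]
The regression coefficient of $u_{k+1}$ on $u_k$ is thus at least $|a_1|\ge c$. The residual variance $\Pi_{k+1}/\Pi_k$ is at most the variance $\Pi_k/\Pi_{k-1}$ of $u_k$. Since $c\le1$,
\[
I_k:=I(u_k;u_{k+1}|u_1,\dots,u_{k-1})\ge\tfrac12\log(1+c^2)\ge c^2/4\ge E_k .
\]
Put $I_m=0$ and split $\cS$ into maximal runs of consecutive indices. In the chain rule for $h(u_{\cS}|u_{\cJ\setminus\cS})$, a run $[i,k]$ is conditioned on $u_1,\dots,u_{i-1}$, and also on $u_{k+1}$ if $k<m$. It therefore contributes at most
\[
(k-i+1)\left(\tfrac12\log2\pi e+\Delta\right)+E_k-E_{i-1}-I_k\le(k-i+1)\left(\tfrac12\log2\pi e+\Delta\right).
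\]
Since $h(z_0)=\frac12\log2\pi e-R_0(D)$, this proves \eqref{eq:bin} and completes the proof.

\section{Order of the Excess Rate: Proof of Theorem~\ref{thm:order}}\label{sec:order}

The upper bound is \eqref{eq:white}. For the lower bound it suffices to take $B=1$. Write $R=R_0(D)+\Delta$, $G=G_{1-D}$ and $\xi=\xi_{1-D}$.

Let $U_{\infty,t}=(\bs_{-1},f_0,\dots,f_t)$. For $0\le k\le m$, let $U_{k,t}$ be the same list without $f_{t-k}$. Let $F_k(\lambda)$ be the average over $t\in[m,\cL]$ of $\frac1nI(\by_{t,\lambda};U_{k,t})-G(\lambda)$. The bound \eqref{eq:bdd} applies to these informations too. We omit terms that vanish as $n\to\infty$ and then $\cL\to\infty$.

Each $F_k$ is convex in $\xi$ and vanishes at $0$. The distortion constraints and the maximum entropy bound give $F_m\ge0$ and $F_\infty\ge0$. For $1\le k\le m$,
\[
nR\ge I(\by_{t,\lambda};f_t|U_{k-1,t-1})+H(f_t|U_{\infty,t-1},\by_{t,\lambda}),
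\]
and the last term is at least $I(\bs_t;f_t|U_{\infty,t-1})-I(\by_{t,\lambda};f_t|U_{\infty,t-1})$. Expand as in \eqref{eq:J}, average over $t$, and use $G(1)-G(\rho^2)=R_0(D)$. This gives
\[
F_k(\lambda)-F_{k-1}(\rho^2\lambda)\le\Delta-[F_\infty(1)-F_\infty(\rho^2)]+[F_\infty(\lambda)-F_\infty(\rho^2\lambda)].
\]
Convexity gives $F_\infty(\rho^2)\le\rho^2F_\infty(1)$. Taking $\lambda=0$ therefore shows that $0\le F_\infty\le\Delta/\sigma^2$. Consequently
\begin{equation}\label{eq:step}
F_k(\lambda)-F_{k-1}(\rho^2\lambda)\le\delta:=2\Delta/\sigma^2 .
\end{equation}

Let $A_j=-\xi(\rho^{j+1})F_{m-j}(\rho^j)$, so that $A_0\le0$. By convexity and then \eqref{eq:step},
\[
A_{j+1}\le-\xi(\rho^{j+1})F_{m-j-1}(\rho^{j+2})\le A_j+\delta\,\xi(\rho^{j+1}).
\]
Summing, and using $\lambda\le\xi(\lambda)\le\lambda/D$, we get $-F_0(\rho^m)\le\delta\rho^{-m}/(D(1-\rho))$. On the other hand $U_{0,t}=U_{\infty,t-1}$, so
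\[
-F_0(\rho^m)=G(\rho^m)-G(\rho^{m+2})-F_\infty(\rho^{m+2})\ge\tfrac12\sigma^2(1-D)\rho^m-\delta .
\]
Together these give $\delta\ge\frac14\sigma^2(1-\rho)D(1-D)\rho^{2m}$, which is the claim.

\section{Conclusions}\label{sec:conc}

We determined the rate-recovery function of a Gauss--Markov source with a positive recovery window in two settings. The first is unrestricted bursts, at every distortion, when $W=1$ or $\rho^W\ge1/4$. The second is an isolated erasure, for every window, at high resolution. In both, time-invariant linear filtering with quantization and binning is optimal among all causal codes. For every maximum burst length, the cost of recovery is of order $\rho^{2W}$, whereas periodic intra-coding costs order $1/W$.

The exact rate remains open for unrestricted bursts when \eqref{eq:det} fails, for $B=1$ at positive distortion, and for finite $B\ge2$. In each case, sets of packets that are not intervals appear to matter, and a noisy copy of the current frame alone may not suffice for a tight converse.

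\appendices

\section{Proof of Lemma~\ref{lem:bin}}\label{app:bin}

We first allow common randomness, with which both terminals generate the $n$ copies of $\omega$ from $\bs_{-1}$. Let $\pi_t$ be the $n$-fold marginal density of $u_t$, let $I_t=h(u_t)-h(z_0)\ge0$, and fix a small $\eta>0$. For each $t$, draw $M_t=\lceil e^{n(I_t+2\eta)}\rceil$ independent codewords from $\pi_t$. Assign them independently and uniformly to $\lfloor e^{nR}\rfloor$ bins.

At time $t$, let $\Lambda(\bu)$ be the ratio of the $n$-fold test channel density, given the encoder's history, to $\pi_t(\bu)$. The encoder scans the codebook and accepts $\bu$ with probability
\[
\Lambda(\bu)\,e^{-n(I_t+\eta)}\,\mathbf 1\{\Lambda(\bu)\le e^{n(I_t+\eta)}\}.
\]
It sends the bin of the first accepted codeword. If none is accepted, it uses an arbitrary codeword and we count an error.

Let $\nu$ be the probability of $\{\Lambda\le e^{n(I_t+\eta)}\}$ under the test channel, given the history. The accepted codeword follows the test channel conditioned on this event. The probability that none is accepted is at most $\exp(-\nu e^{n\eta})$. By the law of large numbers and induction on $t$, $\nu\to1$ in probability. The joint law of the source and the chosen codewords is thus within $o(1)$ of the i.i.d.\ law in total variation.

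Condition on the source, the copies of $\omega$, and all accepted indices and codewords. The other codewords are then independent. Each has density at most $2\pi_t$ for large $n$, because a candidate is rejected with probability at least $1/2$.

For nonempty $\cS\subseteq\cJ$, let $E_{\cS}=\sum_{t\in\cS}h(u_t)-h(u_{\cS}|u_{\cJ\setminus\cS},v)$. The receiver looks for a unique tuple in the received bins such that, for every $\cS$,
\[
\frac1n\log\frac{p(\bu_{\cS}|\bu_{\cJ\setminus\cS},\mathbf v)}{\prod_{t\in\cS}\pi_t(\bu_t)}\ge E_{\cS}-\eta ,
\]
where $p$ refers to the i.i.d.\ law. The true tuple passes with probability tending to one. By Markov's inequality, a tuple that is wrong exactly on $\cS$ passes with probability at most $2^{|\cS|}e^{-n(E_{\cS}-\eta)}$. Independently, it lies in the right bins with probability $\lfloor e^{nR}\rfloor^{-|\cS|}$. There are at most $\prod_{t\in\cS}M_t$ such tuples. By \eqref{eq:bin}, the union bound vanishes when $\eta$ is small.

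The receiver applies the linear estimator to each coordinate and projects the result on the ball of radius $2\sqrt n$. There are finitely many times and erasure patterns. So, with probability tending to one, all normalized squared errors are within $o(1)$ of their single-letter values. Fix a realization of the auxiliary randomness for which this remains true. By the projection and the Cauchy--Schwarz inequality, the exceptional event adds $o(1)$ to each expected distortion.

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

By Lemma~\ref{lem:opt}, a minimizer is $K=(1-r)(I+gS)$, where $g=r/(1-r)$ and $S_{ij}=\shc(\eps(i-j))\ge1$. Put $\ell=\eps W\le\log4$ and $\gamma=gm$.

\emph{Step 1: a bound on $\gamma$.} For $1\le k\le m$, let $\Sigma=\sum_{i,j<k}S_{ij}\ge k^2$. For vectors of length $k$,
\[
\rho^{1-k}(\mathbf 1^T\alpha)^2=\sum_{i,j<k}\cosh(\eps(i-j))\ge\Sigma .
\]
The Cauchy--Schwarz inequality gives $Q_k\ge(\mathbf 1^T\alpha)^2/\mathbf 1^TK_k\mathbf 1$. With \eqref{eq:kkt} and $\kappa_1\ge r$, this yields
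\[
k\kappa_k\ge\frac{r\Sigma}{(1-r)k+r\Sigma}\ge\frac{gk}{1+gk}.
\]

For the covariance $I+g\mathbf 1\mathbf 1^T$, the predictor of one variable from $k$ others has all weights equal to $g/(1+gk)$. In particular, this number is its $k$th partial correlation. In \eqref{eq:lev}, $b_k$ increases with $b_{k-1}$ and decreases with $\kappa_k$. So $b_m>0$ implies that $b_m$ is positive for this covariance too, that is,
\[
\rho^m-\frac g{1+gm}\sum_{i=0}^{m-1}\rho^i>0,\quad\text{or equivalently}\quad g\sum_{k=1}^m(\rho^{-k}-1)<1 .
\]
By the inequality of arithmetic and geometric means, $\gamma\le1/(e^{\ell/2}-1)$.

Put $v=(\ell/\log4)^2\le1$. The function $\ell^2/(e^{\ell/2}-1)$ increases on $(0,\log4]$, since $4(1-e^{-\ell/2})>\ell$ there. Hence
\begin{equation}\label{eq:vg}
v\gamma\le1 .
\end{equation}

\emph{Step 2: the spectrum of $S_{\cT}$.} Let $|\cT|=k$. Let $\mu_1$ be the Perron eigenvalue of $S_{\cT}$, and let $\mu_2,\dots,\mu_k$ be the others. Put
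\[
M=\tfrac12(1+\shc^2\ell),\qquad\nu=\tfrac12(\shc\ell-1).
\]
Both $\shc x$ and $\shc^2x$ are power series in $x^2$ with nonnegative coefficients, and $\shc(\log4)<1.3526$. Therefore
\begin{equation}\label{eq:num}
M-1\le0.415\,v,\qquad\nu\le0.177\,v .
\end{equation}
For the same reason, $S_{ij}^2\le1+(i-j)^2W^{-2}(\shc^2\ell-1)$. The average of $(i-j)^2$ over $\cT\times\cT$ is twice a variance on $[0,W]$, so it is at most $W^2/2$. Hence $\mu_1^2\le\|S_{\cT}\|_F^2\le k^2M$.

Every entry of $S_{\cT}$ is within $\nu$ of $1+\nu$. By the Eckart--Young theorem on best rank-one approximation, $\sum_{i\ge2}\mu_i^2\le k^2\nu^2$. With $a=g\mu_1$, \eqref{eq:vg} and \eqref{eq:num} give
\begin{equation}\label{eq:a}
va\le\sqrt M\le1.19,\qquad g|\mu_i|\le\gamma\nu\le0.177\quad(i\ge2).
\end{equation}

\emph{Step 3: monotonicity.} Condition \eqref{eq:det} is unchanged by scaling $K$, so we work with $A=I+gS$. It suffices to show that $|\cT|^{-1}\log\det A_{\cT}$ does not increase when an index $j$ is added to a nonempty $\cT$.

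Let $\mathsf s=(S_{ij})_{i\in\cT}$, so that $\|\mathsf s\|^2\ge k$. Then
\[
\log\frac{\det A_{\cT\cup\{j\}}}{\det A_{\cT}}=\log\big(1+g-g^2\mathsf s^TA_{\cT}^{-1}\mathsf s\big)\le g-\frac{g^2k}{1+a}.
\]
With $\psi(x)=x-\log(1+x)$, we also have $\log\det A_{\cT}=gk-\sum_i\psi(g\mu_i)$. So it is enough to prove that
\begin{equation}\label{eq:goal}
(1+a)\sum_i\psi(g\mu_i)\le g^2k^2 .
\end{equation}

The elementary inequality $(1+a)\log(1+a)-a\ge a^2/(2+2a/3)$ gives
\[
(1+a)\psi(a)\le a^2\,\frac{1+2a/3}{2+2a/3}\le g^2k^2M\,\frac{1+2a/3}{2+2a/3}.
\]
Since $\psi(x)\le x^2/(2(1-|x|))$ for $|x|<1$, \eqref{eq:a} gives $\sum_{i\ge2}\psi(g\mu_i)\le g^2k^2\nu^2/1.646$. Thus \eqref{eq:goal} follows from
\[
(M-1)\left(1+\frac{2a}3\right)+\left(2+\frac{2a}3\right)(1+a)\,\frac{\nu^2}{1.646}\le1 .
\]
By \eqref{eq:num}, \eqref{eq:a} and $v\le1$, the left side is at most
\[
0.415\times1.794+2.794\times2.19\times\frac{0.177^2}{1.646}<0.87 .
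\]
This completes the proof.

\end{document}
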